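# Linear Programs of Quasi-Polynomial Size for Efficiently Computable Convex Piecewise Linear Functions of Three Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal value function of a linear program with a parametric right-hand side is convex and piecewise linear, and its values and shadow prices can be computed in polynomial time. We prove a converse, with a quasi-polynomial loss, for at most three parameters. Suppose that a convex piecewise linear function on the cube has $L$-bit rational data, and that a Boolean circuit of size $S$ returns its values and subgradients. Then it is exactly the optimal value function of a linear program of size $S^{O(1)}2^{O(\log^3L)}$, even if it has exponentially many pieces. With four parameters, size $2^{\Omega(L)}$ can be necessary although $S$ is polynomial in $L$. The proof rests on a theorem about degeneracy in three parameters. That theorem also shows that a 4-polytope with $L$-bit integer vertices has at most $2^{O(\log^2L)}$ times as many vertex–facet incidences as it has vertices and facets.

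**Key words:** Parametric Programming, Optimal Value Function, Degeneracy, Extended Formulations

## 1 Introduction

We consider a linear programming (LP) problem whose right-hand side depends on $d$ parameters,

$$(P_\lambda)\qquad \min\{c^Tx : Ax=b+\Delta b\,\lambda,\ x\ge0\},$$

together with its dual

$$(D_\lambda)\qquad \max\{(b+\Delta b\,\lambda)^Ty : A^Ty+s=c,\ s\ge0\}.$$

Here $\Delta b$ is a matrix with $d$ columns, and both problems are assumed feasible for $\lambda\in[0,1]^d$. Their common value $f(\lambda)$ is the *optimal value function*. The *size* of the program is the number of bits in its data.

For $d=1$, Berkelaar, Roos and Terlaky [2] describe $f$ by means of optimal sets, without any nondegeneracy assumption. They obtain each linearity interval and each one-sided shadow price from auxiliary LP problems. So local information on $f$ is cheap, although a small program can have exponentially many transition-points (Murty [19]). We ask whether this is the only restriction on $f$. If values and shadow prices are cheap to compute, must $f$ come from a small program?

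Let $f$ be convex and piecewise linear on $[0,1]^d$. Its *transition-points* are the vertices of its linearity regions. A rational vector has *length* at most $L$ if it can be written with a common denominator and numerators of absolute value at most $2^L$. We say that $f$ has *precision* $L\ge2$ if this holds for the coefficient vector of every affine piece, and for $(\lambda,f(\lambda))$ at every transition-point.

A *pricing circuit* for $f$ is a Boolean circuit that returns $f(\lambda)$ and a subgradient at $\lambda$, for every $\lambda\in[0,1]^d$ of length at most $400L$. Its size counts inputs and gates. Since LP is solvable in polynomial time and $\Delta b^Ty$ is a subgradient for optimal $y$, a program for $f$ gives a pricing circuit that is polynomial in $L$ and in the size of the program. Our main result goes the other way.

**Theorem 1** Let $d\le3$. Let $f$ be convex and piecewise linear on $[0,1]^d$, with precision $L$ and a pricing circuit of size $S$. Then $f$ is the optimal value function of a rational program $(P_\lambda)$ of size $S^{O(1)}2^{O(\log^3L)}$.

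The number of parameters cannot be increased.

**Theorem 2** For infinitely many $L$ there is a convex piecewise linear function on $[0,1]^4$, with precision $L$ and a pricing circuit of size $L^{O(1)}$, for which every program $(P_\lambda)$ has $2^{\Omega(L)}$ variables. This holds even if real data are allowed.

As an illustration, let the edge weights of a graph be rational affine functions of three parameters. By Theorem 1, the maximum weight of a matching is the value function of a single LP problem of quasi-polynomial size. The matching polytope itself needs exponential size (Rothvoss [20]).

The study of small formulations goes back to Yannakakis [24]. In fixed dimension, polylogarithmic formulations are known for special families, such as regular polygons (Ben-Tal and Nemirovski [1]) and cyclic polytopes on consecutive integers (Bogomolov et al. [4]). The bounds of Shitov [22] and of Kwan, Sauermann and Zhao [16] cover wide classes, but they are powers of the number of vertices and can be exponential in $L$. Such growth is unavoidable without a computational hypothesis (Fiorini, Rothvoß and Tiwary [10]). A circuit does give a small program that is correct on 0/1 inputs (see [24] and Hrubeš [15]), but it need not be correct between them. The recent papers [3, 23] allow the difference of two programs. We know of no published bound like Theorem 1 for a single program.

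The main obstacle is degeneracy. With three parameters, a region may have exponentially many transition-points, and a transition-point may have exponentially many extreme shadow prices. We show that whenever a parameter value and a price are almost complementary, one of them locates the other, up to a line, with only $O(\log^2L)$ extra bits. This is the key result. Applied $O(\log L)$ times, it produces local coordinates that can be computed from either side. We then use these coordinates to write the duality gap as a short sum of nonnegative terms.

Several tools are borrowed. The regions of Section 3.3 are a version of those of Macbeath [18]. Products of boundedly many valid inequalities are used as by Sherali and Adams [21]. Carrying an algebraic fingerprint through a computation is an idea from interactive proofs (Feige and Kilian [9], Goldwasser, Kalai and Rothblum [12]).

The paper is arranged as follows. Section 2 gives the example behind Theorem 2. Section 3 introduces local coordinates, and Section 4 proves the result on degeneracy. Section 5 shows how common coordinates are found. The program is constructed in Section 6.

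## 2 Four Parameters – An Example

In this section we prove Theorem 2. The example lifts points and lines to five dimensions, as in Erickson [8]. The Fourier estimate is modelled on Hatami, Hosseini and Lovett [14].

**Example 1** Let $m$ be a large power of 16. For $\mu\in[-2m^3,2m^3]^4$ put

$$f(\mu)=\max\{-j^2+\mu_1ij+\mu_2i^2+\mu_3j+\mu_4i : i,j\in\mathbb Z,\ 0\le i<m,\ 0\le j<3m^2\}.$$

Rescaled to the unit cube, $f$ has precision $L=O(\log m)$. A quadratic polynomial can be optimized over the integer points of a rational polygon in polynomial time (Del Pia and Weismantel [5]). Hence $f$ has a pricing circuit of size $L^{O(1)}$. $\diamond$

**Proof of Theorem 2:** Suppose that a program for $f$ has $n\le m^{1/5}$ variables. The piece $(i,j)$ is the only maximizer near $\mu=(0,-1,2j,2i)$. So a dual optimal solution at that point has this piece as its objective function; let $s^{ij}$ be its slack vector. For integers $0\le k<m$ and $0\le l<m^2$, let $x^{kl}$ be optimal at $\mu=(2k,-k^2,2l,-2kl)$. There $f=l^2$, and the duality gap is

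$$(x^{kl})^Ts^{ij}=t^2,\qquad t:=j-ki-l.$$

Put $w=m^{5/4}$ and $W=m^{3/2}$. There are $wm^4$ pairs $((k,l),(i,j))$ with $W\le t<W+w$. Each has a coordinate $\nu$ with $x^{kl}_\nu s^{ij}_\nu\ge2w^2$. Scale the coordinates so that each nonzero $\max_{ij}s^{ij}_\nu$ equals 1; in these coordinates $x^{kl}_\nu\le9m^4$. The pairs are then covered by $O(n\log m)$ rectangles

$$\mathcal A\times\mathcal B=\{(k,l):x^{kl}_\nu\ge w^2/\theta\}\times\{(i,j):s^{ij}_\nu\ge\theta\},$$

with $\theta$ a power of 2. No such rectangle contains a pair with $0\le t<w$.

Fix a rectangle, and let $T(t)$ count its pairs with a given $t$. Write $e(z)=\exp(2\pi\sqrt{-1}\,z)$, $\hat{\mathcal A}_k(z)=\sum_{l:(k,l)\in\mathcal A}e(lz)$ and $\hat{\mathcal B}_i(z)=\sum_{j:(i,j)\in\mathcal B}e(jz)$. Then

$$\frac1w\sum_{t=0}^{w-1}\bigl(T(W+t)-T(t)\bigr)=\int_{-1/2}^{1/2}\chi(z)\sum_{k,i}e(-kiz)\overline{\hat{\mathcal A}_k(z)}\,\hat{\mathcal B}_i(z)\,dz,$$

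where $|\chi(z)|\le\min\{2\pi W|z|,\,2,\,1/(w|z|)\}$.

For $|z|\le1/(2m)$ the matrix $(e(-kiz))$ has squared norm $O(\log m/|z|)$, by the absolute row sums of its Gram matrix. For all $z$ its norm is at most $m$. So $|\chi(z)|$ times this norm is always $O(m^{3/4}\sqrt{\log m})$. By Cauchy–Schwarz and Parseval, the integral is $O(m^{15/4}\sqrt{\log m})$. Counting the covered pairs gives $n=\Omega(m^{1/4}/\log^{3/2}m)$, a contradiction. $\square$

## 3 Duality Gaps and Local Coordinates

From now on $d=3$; smaller $d$ is handled by adding dummy parameters. We write $|\cdot|$ for the maximum norm. All implied constants are absolute. Put $f=\infty$ outside the cube, let $f^*$ be the conjugate of $f$, and define the *gap*

$$\sigma(\lambda,p)=f(\lambda)+f^*(p)-p\cdot\lambda\ \ge0.$$

### 3.1 Computing with the value function

A computation is *efficient* if it takes time $S^{O(1)}2^{O(\log^3L)}$, given the pricing circuit. An object is *described from* given data *by $j$ bits* if a fixed efficient algorithm outputs it from these data and a suitable string of $j$ bits.

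Frank and Tardos [11] find in polynomial time, for $w\in\mathbb Q^4$ and $N\in\mathbb N$, an integer vector $\bar w$ with $|\bar w|\le2^{256}N^{24}$ such that $w\cdot z$ and $\bar w\cdot z$ have the same sign for all integer $z$ with $\|z\|_1<N$. Apply this to $(1,\lambda)$ with $N=2^{2L+4}$. We obtain a point of length at most $400L$ in the relative interior of the same face of the subdivision as $\lambda$. An affine function supporting $f$ there also supports $f$ at $\lambda$.

So we can separate over the epigraph of $f$. Separation and optimization over rational polyhedra are polynomially equivalent (Grötschel, Lovász and Schrijver [13]). Hence we can efficiently solve LP problems over all polyhedra derived from the epigraph by boundedly many products, intersections, affine maps and conjugations. The dimension is bounded, so solutions can be taken at most a constant factor longer than the data. Ties are broken by a fixed rule.

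### 3.2 Frames

A *frame* of *level* $\theta>0$ is a rational change of coordinates

$$\lambda=\lambda^0+Uu,\qquad p=p^0+\theta U^{-T}v.$$

It *fits* $\lambda$ if $|u|\le1$, and it fits $p$ if $|v|\le1$. Let $F(u)$ be $(f(\lambda)-p^0\cdot\lambda)/\theta$, shifted so that its minimum over $|u|\le1$ is zero. Then

$$\sigma(\lambda,p)/\theta=F(u)+F^*(v)-u\cdot v.\tag{1}$$

The *windows* of the frame are

$$\{\lambda:|u|\le1,\ F(u)\le7\}\quad\text{and}\quad\{p:|v|\le1,\ F^*(v)\le4\}.$$

If $F=\infty$ on all of $|u|\le1$, we omit the shift and declare the windows empty.

**Lemma 3** If a frame fits $\lambda$ and $p$, and $\sigma(\lambda,p)\le\theta$, then both points lie in its windows. On the windows one has $F\ge0$, $F^*\ge-3$ and $\sigma\le14\theta$.

**Proof:** By (1), $F(u')\ge u'\cdot v-F^*(v)\ge F(u)-7$ for $|u'|\le1$, and $F^*(v)\le1+u\cdot v\le4$. The other bounds follow from the normalization and (1). $\square$

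We need Lipschitz versions of $F$ and $F^*$. With $C=[-8,8]^3$ put

$$\phi(u)=\max_{v\in C}\,(u\cdot v-F^*(v)),\qquad \psi(v)=\max_{u\in C}\,(u\cdot v-\phi(u)),$$

$$g(u,v)=\phi(u)+\psi(v)-u\cdot v.$$

The functions $\phi$ and $\psi$ are convex and 24-Lipschitz. On $C$ we have $\phi\le F$ and $\psi\le F^*$. Hence $0\le g\le\sigma/\theta$ on $C\times C$. Moreover,

$$g(z,q)+g(z',q')-g(z,q')-g(z',q)=-(z-z')\cdot(q-q').\tag{2}$$

### 3.3 Representatives

Fix a frame. From now on $\varepsilon=2^{-k}\le\varepsilon_0$ with $k=O(L)$, where $\varepsilon_0$ is a sufficiently small absolute power of 2. The frame and $\varepsilon$ count as given data in descriptions. Everything in this section has an analogue for $v$ and $\psi$. Put

$$M(u)=M_\varepsilon(u)=\{a:|a|\le1,\ \phi(u+a)+\phi(u-a)-2\phi(u)\le\varepsilon\}.$$

This symmetric polytope contains every $a$ with $|a|\le\varepsilon/48$.

**Lemma 4** Let $u'\in u+\frac12M(u)$. Then $M(u)\subseteq4M(u')$. If $|u|\le7$ and $v\in C$, each of $g(u,v)$ and $g(u',v)$ is at most twice the other plus $\varepsilon$.

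**Proof:** Subtract from $\phi$ an affine function supporting it at $u$. Then $0\le\phi\le\varepsilon$ on $u+M(u)$. So second differences at $u'$ with steps in $\frac12M(u)$ are at most $2\varepsilon$. Halving the step gives the inclusion.

Write $u'=u+a/2$. Since $g\ge0$, we have $g(u\pm a,v)\le2g(u,v)+\varepsilon$, which bounds $g(u',v)$ by convexity. The reverse bound follows from $u=\frac23u'+\frac13(u-a)$. $\square$

Call $u'$ a *neighbour* of $u$ if $u'\in u+\frac18M(u)$. Then $u\in u'+\frac12M(u')$, so each of $M(u)$ and $M(u')$ lies in four times the other.

For $j=1,2,3$, let $m^j$ maximize $a_j$ over the $a\in M(u)$ whose earlier coordinates vanish. Eliminating coordinates in turn shows that

$$M(u)\subseteq\Bigl\{\sum\nolimits_j\xi_jm^j:|\xi|\le4\Bigr\}.\tag{3}$$

The $j$-th *mesh* is the power of 2 in $(m^j_j/48,\,m^j_j/24]$. For $j=1,2,3$ in turn, add to $u$ a multiple $\xi_jm^j$, with $0\le\xi_j\le1/24$, that makes the $j$-th coordinate a multiple of its mesh. The result is the *representative* $[u]_\varepsilon$. It is a neighbour of $u$, and it has length $O(k)$ when $u\in C$.

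**Lemma 5** Let $|u|\le7$, $v\in C$ and $g(u,v)\le\varepsilon^2$. From $v$ and a line passing within $\varepsilon^2$ of $u$, the point $[u]_\varepsilon$ can be described by $O(\log k)$ bits.

**Proof:** Consider the segment of the line in $C$ on which $g(\cdot,v)\le49\varepsilon^2$. It contains a point $z^0$ within $\varepsilon^2$ of $u$. Let $a$ be the vector from $z^0$ to the nearer end. The second difference of $\phi$ with step $a$ is $O(\varepsilon^2)$ at $z^0$, and hence at $u$. So $a/8\in M(u)$.

If $|a|<\varepsilon^2$, let $z$ be that end. Otherwise specify $|a|$ with relative error $1/128$, and let $z$ be the point at the specified distance from the end. In both cases $z$ is a neighbour of $u$. Thus $[u]_\varepsilon\in z+M(z)$ and $M(z)\subseteq4M(u)$.

Now specify the three meshes. Given the earlier coordinates, the $j$-th coordinate in $z+M(z)$ ranges over a computable interval of length at most $8m^j_j$. This interval contains $O(1)$ multiples of the mesh. $\square$

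## 4 Degeneracy with Three Parameters

In this section we prove the key result. Apart from efficiency, the proof uses only that $\phi$ and $\psi$ are convex and that $g\ge0$ on $C\times C$.

**Theorem 6** Let $u,v\in C$ be rational, of length $L^{O(1)}$, with $g(u,v)\le\varepsilon^{21}$. Then $O(\log^2k)$ bits suffice to describe from $v$ a line passing within $\varepsilon$ of $u$, or to describe from $u$ a line passing within $\varepsilon$ of $v$.

The proof occupies Sections 4.1–4.3.

### 4.1 The shape of the almost optimal sets

Put

$$\mathcal F=\{z\in C:g(z,v)\le\varepsilon^{21}\},\qquad \mathcal G=\{q\in C:g(u,q)\le\varepsilon^{21}\}.$$

The first set contains $u$ and is determined by $v$. The second contains $v$ and is determined by $u$. By (2), on $\mathcal F\times\mathcal G$,

$$|g(z,q)+(z-u)\cdot(q-v)|\le2\varepsilon^{21},\quad\text{and so}\quad(z-u)\cdot(q-v)\le2\varepsilon^{21}.\tag{4}$$

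If two coordinates of $u$ are within $\varepsilon$ of an extreme value of that coordinate on $\mathcal F$, an axis-parallel line proves the theorem. The same holds for $v$ and $\mathcal G$. Otherwise, after permuting coordinates in both spaces, $u_1$ and $v_3$ are more than $\varepsilon$ away from their extreme values.

Cut $\mathcal F$ at a suitable power-of-2 distance from the extreme of $z_1$ that is nearer to $u_1$. This takes $O(\log k)$ bits. Afterwards $\mathcal F$ extends at least $\varepsilon$ to both sides of $u_1$, and the two extents have ratio at most 3. Treat $\mathcal G$ and $v_3$ in the same way.

The segment joining a minimizer and a maximizer of $z_1$ on $\mathcal F$ contains a point $u+a^0$ with $a^0_1=0$. By (4), $\varepsilon|a^0_3|\le16|a^0_2|+2\varepsilon^{21}$. If $|a^0_2|\le\varepsilon^3$, this segment gives the required line. So assume $|a^0_2|>\varepsilon^3$. Similarly we may assume that $\mathcal G$ contains a point $v+b^0$ with $b^0_3=0$ and $|b^0_2|>\varepsilon^3$.

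By (4), $a^0\cdot b^0=a^0_2b^0_2<-\varepsilon^6$. Changing the sign of both second coordinates if needed, take $a^0_2>0$. Move the origins to $u^*=u-\varepsilon^7a^0$ and $v^*=v-\varepsilon^7b^0$, and write $a=z-u^*$, $b=q-v^*$. On $\mathcal F\times\mathcal G$, (4) gives

$$a\cdot b\le6\varepsilon^{21}-\varepsilon^{20}<0,\qquad g(z,q)=-a\cdot b+O(\varepsilon^7).\tag{5}$$

Taking $q=v$ shows that the points $(a_1,a_2)$ lie in an open half-plane. They therefore generate a wedge $a_2\ge\alpha a_1+\omega|a_1|$ with $\omega>0$. Likewise the points $(b_2,b_3)$ generate a wedge $-b_2\ge\beta b_3+\omega^*|b_3|$ with $\omega^*>0$. Since the extents are at least $\varepsilon$, both $|\alpha|+\omega$ and $|\beta|+\omega^*$ are at most $17/\varepsilon$. Introduce the coordinates

$$\begin{aligned}r&=a_1,& w&=a_2-\alpha a_1,& e&=a_3-\beta w-\gamma r,\\ t&=b_3,& h&=-b_2-\beta b_3,&\rho&=b_1+\alpha b_2+\gamma b_3.\end{aligned}$$

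Then $a\cdot b=r\rho-wh+et$.

Take points of $\mathcal F$ over the two boundary rays of its wedge, and choose $\gamma$ so that $e/w$ has the same value $\bar e$ at both. By (5), $|\rho|/\omega+\bar et\le h$ on $\mathcal G$. Points over the boundary rays of the other wedge have $t=\pm h/\omega^*$, so $|\bar e|\le\omega^*$. Hence $|\rho|\le2\omega h$ on $\mathcal G$. Applying (5) to these last two points gives $|e|/\omega^*\le w+2\omega|r|$ on $\mathcal F$. In particular,

$$\omega|r|\le w,\quad|e|\le3\omega^*w\quad\text{on }\mathcal F;\qquad\omega^*|t|\le h,\quad|\rho|\le3\omega h\quad\text{on }\mathcal G.\tag{6}$$

The situation is now symmetric in $(r,w,e,\omega)$ and $(t,h,\rho,\omega^*)$.

These coordinates depend on both $u$ and $v$, but $v$ alone nearly determines $\beta$. Let $\bar w=\max_{\mathcal F}w$, so that $\varepsilon^3<\bar w=O(1/\varepsilon)$. Because the extents have ratio at most 3, some point of $\mathcal F$ has $r=0$ and $w\ge\bar w/4$. The point $u$ has $r=0$ and $w\le16\varepsilon^7$. Compute a vector in $\mathcal F-\mathcal F$ with first coordinate zero and largest second coordinate. That coordinate is at least $\bar w/5$. By (6), the ratio $\tilde\beta$ of its third to its second coordinate satisfies

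$$|\tilde\beta-\beta|\le30\omega^*.\tag{7}$$

### 4.2 Two tests that cannot both fail

Let $z(r)$ be a point of $\mathcal F$ with the given $r$ and least second coordinate. Let $W(r)$ be its $w$-coordinate. Then $W$ is convex and $W(0)\le16\varepsilon^7$.

Fix a small absolute rational constant $\kappa$; the constant $\varepsilon_0$ is chosen after it. Call $z(r)$ *regular* if

$$W(r)\ge\varepsilon^3/2\quad\text{and}\quad\omega|r|\le\kappa W(r).$$

Since $W(r)\le W(0)+|r|\bar w/\varepsilon$, regular points have $|r|\ge\varepsilon^6$. The *type* $(\tilde r,\tilde w)$ of a regular point consists of floating-point roundings of its $r$ and $w$, with errors at most $\kappa|\tilde r|$ and $\kappa\tilde w$. There are $O(k^2)$ types. Regular points of $\mathcal G$ and their types $(\tilde t,\tilde h)$ are defined symmetrically.

A regular $z\in\mathcal F$ with coordinates $(r,w,e)$ *survives* the type $(\tilde t,\tilde h)$ if some $q'\in C$, with coordinates $(t',h',\rho')$, satisfies

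$$|t'-\tilde t|\le\kappa|\tilde t|,\quad|h'-\tilde h|\le72\kappa\tilde h,\quad|r\rho'|\le66w\tilde h,\quad g(z,q')\le2\kappa w\tilde h.\tag{8}$$

Survival of points of $\mathcal G$ is defined symmetrically.

**Lemma 7** Possibly after exchanging the roles of $\mathcal F$ and $\mathcal G$, there are $O(\log k)$ types of regular points of $\mathcal G$ such that no regular point of $\mathcal F$ survives all of them.

**Proof:** Suppose that regular points $z\in\mathcal F$ and $q\in\mathcal G$ survive each other's types, with witnesses $q'$ and $z'$. By (5), (6) and regularity, $g(z,q)\ge(1-7\kappa)wh$. Also

$$(z'-z)\cdot(q'-q)=(r'-r)(\rho'-\rho)-(w'-w)(h'-h)+(e'-e)(t'-t).$$

Here $|r'-r|=O(\kappa|r|)$, and $|r\rho'|$ and $|r\rho|$ are $O(wh)$. So the first term is $O(\kappa wh)$. The third is bounded symmetrically, and the second is smaller. Now (2) gives

$$g(z',q')=g(z,q')+g(z',q)-g(z,q)-(z'-z)\cdot(q'-q)\le-(1-O(\kappa))wh<0,$$

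which is impossible.

Say that a type *beats* a type of the other set if no regular point of the latter type survives it. We have shown that of any two types from different sets, one beats the other.

Suppose that every nonempty collection of types of $\mathcal F$ has at least half its members beaten by a single type of $\mathcal G$. Then a greedy choice proves the lemma. Otherwise there is a collection such that every type of $\mathcal G$ is beaten by more than half its members. By averaging, the greedy choice then works with the roles exchanged. $\square$

### 4.3 Locating the line

By symmetry, assume the first alternative of Lemma 7. Include its types in the description, at a cost of $O(\log^2k)$ bits.

The algorithm maintains a number $\delta$ and an interval $I$ of values of $r$ such that

$$W\le\delta\ \text{ on }I,\qquad0\in3I.\tag{9}$$

Here $3I$ is the concentric interval of three times the length. The algorithm stores $I$ through the original coordinate $z_1$, so it does not need to know where $r=0$ is. Initially $I$ is the whole range, and $\delta$ is a specified power of 2 in $[\bar w,2\bar w)$.

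One step is as follows. Let $z^1,z^2$ be the points $z(r)$ at the ends of $I$. Place a grid of spacing $\kappa|I|/100$ on the part of $3I$ within the range of $\mathcal F$. Accept a grid point $r$ if, for each chosen type $(\tilde t,\tilde h)$, the following system has a solution $q'\in C$:

$$\begin{gathered}|q'_3-v_3-\tilde t|\le\kappa|\tilde t|,\qquad|q'_2-v_2+\tilde\beta(q'_3-v_3)+\tilde h|\le40\kappa\tilde h,\\ g(z^1,q')\le8\delta\tilde h,\qquad g(z^2,q')\le8\delta\tilde h,\qquad g(z(r),q')\le\kappa\delta\tilde h.\end{gathered}\tag{10}$$

Replace $I$ by the convex hull of the accepted points, and halve $\delta$. This uses $v$ but not $u$.

**Lemma 8** Suppose that $\delta\ge\varepsilon^3$ and that every $z(r)$ with $W(r)>\delta/2$ is regular. Then the step preserves (9).

**Proof:** Under the first condition of (10), regularity and (7) show that $-(q'_2-v_2)-\tilde\beta(q'_3-v_3)$ differs from $h'$ by at most $32\kappa\tilde h$.

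By (5) and (6), $g\le7wh+O(\varepsilon^7)$ on $\mathcal F\times\mathcal G$. So a regular point of the given type solves (10) whenever $W(r)\le\kappa\delta/8$. By convexity, this bound holds on the segment of length $\kappa|I|/20$ from 0 towards the farther end of $I$. The accepted points on that segment span at least three spacings and come within one spacing of 0. Hence 0 lies in the triple of the new interval.

Now suppose that $r$ is accepted and $W(r)>\delta/2$, and let $q'$ solve (10). Applying (2) to $z^1,z^2,q',v$ gives

$$|(z^1-z^2)\cdot(q'-v^*)|\le9\delta\tilde h.$$

Expanding the product and using (6), we obtain

$$|I|\,|\rho'|\le9\delta\tilde h+\delta h'+6\omega^*\delta|t'|\le11\delta\tilde h.$$

Since $|r|\le3|I|$, all conditions of (8) hold. So $z(r)$ survives every chosen type, contrary to Lemma 7. Thus $W\le\delta/2$ at the accepted points, and by convexity between them. $\square$

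We run the algorithm until the hypothesis of Lemma 8 fails. The number of steps is $O(k)$ and is included in the description. Each step lengthens the ends of $I$ by $O(1)$ bits. There are two cases.

First suppose $\delta<\varepsilon^3$. By (6) and (9), the point with $r=0$ on the line through $z^1$ and $z^2$ has $|w|\le3\delta$ and $|e|\le9\omega^*\delta$. It is therefore within $O(\varepsilon^2)$ of $u$, and we are done.

Otherwise $\delta\ge\varepsilon^3$, and some $r^*$ has $W(r^*)>\delta/2$ and $\omega|r^*|>\kappa W(r^*)$. Then $\omega=\Omega(\varepsilon^3)$. Put $D=\kappa\delta/(2\omega)<|r^*|$. By convexity, $W\le\delta$ on the segment of length $D$ from 0 towards $r^*$. The ends of $I$ are within $\delta/\omega=2D/\kappa$ of 0. So $O(\log k)$ bits specify two points of this segment that are at least $D/2$ apart.

The slope of $z_2$ against $z_1$ between the corresponding points $z(r)$ is within $4\omega/\kappa$ of $\alpha$. Another $O(\log k)$ bits give $\tilde\alpha$ with $|\tilde\alpha-\alpha|\le\omega/2$. Minimize $z_2-\tilde\alpha z_1$ over $\mathcal F$. Up to a constant, this function is $w+(\alpha-\tilde\alpha)r$. It is at least $w/2$ on $\mathcal F$, and at most $16\varepsilon^7$ at $u$.

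The minimizer therefore has $w=O(\varepsilon^7)$ and $|r|=O(\varepsilon^4)$. The line through it parallel to the third axis passes within $O(\varepsilon^3)$ of $u$. This proves Theorem 6. $\square$

### 4.4 Two consequences

Apply Theorem 6 with $\varepsilon^2$, then Lemma 5, and list the outputs for all strings of bits. This gives the next result.

**Corollary 9** There are efficiently computable lists $\mathcal L_\varepsilon(u)$ and $\mathcal L_\varepsilon(v)$, each with $2^{O(\log^2k)}$ points of length $O(k)$, with the following property. If $|u|,|v|\le7$ and $g(u,v)\le\varepsilon^{42}$, then $[u]_\varepsilon\in\mathcal L_\varepsilon(v)$ or $[v]_\varepsilon\in\mathcal L_\varepsilon(u)$.

The second consequence is not needed later. It concerns the fatness problem of Eppstein, Kuperberg and Ziegler [7]. For comparison, the incidence bound of Edelsbrunner and Sharir [6] for $n$ vertices and facets is $O(n^{4/3})$.

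**Corollary 10** A 4-polytope with $L$-bit integer vertices, and with $n$ vertices and facets in total, has at most $2^{O(\log^2L)}n$ vertex–facet incidences.

**Proof:** Every facet is a lower facet for one of the eight signed coordinate directions. Fix one direction, and scale so that the projected vertices and the facet slopes lie in $[-1,1]^3$ and have length $O(L)$. Let $\phi$ be the maximum of the affine functions of these facets, and define $\psi$ as in Section 3.2. Incident pairs have $g=0$.

Three vertices of a facet are not collinear. Neither are the slopes of three facets at a vertex. So for a suitable $\varepsilon=2^{-O(L)}$, a line is within $\varepsilon$ of at most two of them. By Theorem 6, each incidence can be charged to its facet or to its vertex, and each is charged $2^{O(\log^2L)}$ times. $\square$

## 5 Finding a Common Frame

In this section a *primal player* holds a transition-point $\lambda$, and a *dual player* holds the slope $p$ of a piece. They follow a deterministic protocol. Each keeps a frame that fits their own point, and computes in that frame. The two frames have the same level, but they may differ.

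### 5.1 One round

Put $\varepsilon_1=\varepsilon$, $\varepsilon_2=\varepsilon_1^{43}$ and $\varepsilon_3=\varepsilon_2^{43}$. The *input* of the primal player is $u^3=[u]_{\varepsilon_3}$. From it are computed $u^2=[u^3]_{\varepsilon_2}$ and $u^1=[u^2]_{\varepsilon_1}$. The points $v^3,v^2,v^1$ are defined similarly. In a round each player selects a *pivot*, using only the frame, the input and the messages.

1. The primal player collects $[z]_{\varepsilon_1}$ and the members of $\mathcal L_{\varepsilon_1}(z)$, for $z=u^2$ and for all $z\in\mathcal L_{\varepsilon_2}(u^3)$. Encoding these points as integers, the player sends a prime modulo which they are distinct. The dual player does the same. The *residue* of a point is its pair of remainders.
2. The residues of $u^1$ and $v^1$ are exchanged. The dual player announces whether $\mathcal L_{\varepsilon_1}(v^2)$ has a member with the residue of $u^1$. If so, that member is the dual pivot and $u^1$ is the primal pivot. If not, $v^1$ is the dual pivot, and the primal pivot is a member of $\mathcal L_{\varepsilon_1}(u^2)$ with the residue of $v^1$.
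3. The player who used a list checks that a pivot was found, that its norm is at most 3, and that $g\le2\varepsilon$ for the pivot and the player's own input. If not, the player announces *failure* and the protocol stops.

The differences in step 1 have $2^{O(\log^2L)}$ prime factors in total. So a round takes $O(\log^2L)$ bits.

**Lemma 11** (a) If the frames coincide, and the inputs are any points with $|u^3|,|v^3|\le2$ and $g(u^3,v^3)\le\varepsilon_2^{42}$, then there is no failure and the pivots coincide.

(b) From a frame of level $\theta$ and a pivot one can efficiently compute a frame of level $264\varepsilon\theta$. Whenever there is no failure, each player's new frame fits that player's point.

**Proof:** (a) By Corollary 9, $v^2\in\mathcal L_{\varepsilon_2}(u^3)$ or $u^2\in\mathcal L_{\varepsilon_2}(v^3)$. So one of the primes separates all of

$$\{u^1,v^1\}\cup\mathcal L_{\varepsilon_1}(u^2)\cup\mathcal L_{\varepsilon_1}(v^2).$$

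By Lemma 4, $g(u^2,v^2)\le\varepsilon^{42}$. Corollary 9 applies again, so step 2 yields a common pivot. It passes step 3 by Lemma 4.

(b) By symmetry, let the pivot $o$ lie in the $u$-space. Take the vectors $m^j$ of $M_\varepsilon(o)$ and a subgradient $q$ of $\phi$ at $o$. Define new coordinates by

$$u=o+44\sum\nolimits_ju'_jm^j,\qquad v'_j=m^j\cdot(v-q)/(6\varepsilon).$$

This is a frame of level $264\varepsilon\theta$.

The primal player reaches $o$ from $u$ by three neighbour steps. So $u-o\in(\frac12+2+8)M_\varepsilon(o)$, and $|u'|\le1$ by (3). For the dual player, step 3 and Lemma 4 give $g(o,v)\le5\varepsilon$. Hence

$$0\le g(o\pm m^j,v)\le6\varepsilon\mp m^j\cdot(v-q),$$

and $|v'|\le1$. $\square$

### 5.2 The protocol and its verification

For $2^{-O(L)}\le\tau\le2^L$ we define a protocol $\Pi(\tau)$. Both players start with the frame $\lambda=u$, $p=2^Lv$, of level $2^L$. Its windows contain all transition-points and all slopes of pieces.

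Put $Q=10^4$ and $K=\varepsilon_0^{-Q}$. While $\theta\ge K\tau$, play a round with the least power of 2, $\varepsilon$, such that $\varepsilon^Q\ge\tau/\theta$. At the end, a player whose point is outside their window announces failure.

Each round multiplies $\log(\theta/\tau)$ by at most $1-1/(2Q)$. So there are $O(\log L)$ rounds, and $O(\log^3L)$ bits are sent. The final level depends only on $\tau$ and lies in $[\tau,K\tau]$. Frames grow in length by a constant factor per round, so they have length $L^{O(1)}$.

We need to know that the protocol succeeds when the gap is small, and also that its success can be verified locally. A *$\tau$-box* $B$ is a description, of length $L^{O(1)}$, of two polytopes $X_B$ and $Y_B$ of the kind in Section 3.1, with $\sigma\le\tau$ on $X_B\times Y_B$.

**Lemma 12** Suppose that the primal player also holds a $\tau$-box $B$ with $\lambda\in X_B$, and the dual player a $\tau$-box $B^\circ$ with $p\in Y_{B^\circ}$. After $\Pi(\tau)$ they can exchange $O(\log^3L)$ more bits, such that the whole transcript determines an efficient function $D$ and one of the following conclusions.

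1. The values $D(B)$ and $D(B^\circ)$ are different bits.
2. There was no failure, and the players' final frames are $D(B)$ and $D(B^\circ)$.

**Proof:** The players compare certain bits, each computed by the same rule from the transcript and the player's own box. At the first difference they stop with conclusion 1. Assume that no difference occurs.

We show by induction on the rounds that there is no failure, and that the two frames are the same efficient function of the respective boxes. This holds at the start. For either box, let $X$ and $Y$ be the parts of its polytopes that are fitted by the current frame, written in the coordinates of that frame. Then $g\le\tau/\theta\le\varepsilon_3^5$ on $X\times Y$.

The players compare whether $X$ is empty and whether $Y$ is empty. The primal $X$ and the dual $Y$ are nonempty, so all four sets are.

Join two extreme points of $X$ in its widest coordinate by a line. Call $X$ *thin* if each of its points is within $\varepsilon_3^2$ of the point of the line that agrees with it in that coordinate. A single point is thin. If $X$ is not thin, then $X-X$ contains a centred disc of radius $\Omega(\varepsilon_3^2)$. Two planes through the origin of $\mathbb R^3$ share a direction, so by (2) at least one of $X$ and $Y$ is thin. The players compare whether $X$ is thin. By symmetry, assume that it is thin for both.

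By Lemma 5, applied with any computed point of $Y$, the primal input can be described from $B$ by $O(\log L)$ bits. The primal player sends these bits. Each player decodes them with their own box and obtains a point $\hat u$. They compare whether all of the following hold:

- $|\hat u|\le2$;
- the set $\hat u+\frac12M_{\varepsilon_3}(\hat u)$ meets $X$;
- the primal messages of this round are those produced by the input $\hat u$.

This is true for $B$, and hence for $B^\circ$. In the dual player's frame, Lemma 4 now gives

$$g(\hat u,v^3)\le4\varepsilon_3^5+3\varepsilon_3\le\varepsilon_2^{42}.$$

The messages of the round are those of a run on $\hat u$ and $v^3$ in that frame. By Lemma 11(a), they contain no failure, and the dual pivot is the one selected by the input $\hat u$. The primal pivot is obtained from $B$ by the same rule. This completes the induction step.

After the last round the players compare emptiness once more. Each player's point then has a partner that is fitted by that player's frame, with gap at most $\tau\le\theta$. By Lemma 3 the final test is passed. $\square$

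## 6 Constructing the Linear Program

In this section all functions are defined on the finite set $V$ of transition-points. We choose a family of nonnegative functions, the *generators*, that does not depend on $p$. Write $G\succeq0$ if $G$ is a nonnegative combination of products of at most $c_0$ generators.

Such inequalities can be added without limit. They can also be multiplied, and $\pm G\preceq G'$ and $\pm H\preceq H'$ imply $\pm GH\preceq G'H'$. Only boundedly many multiplications are nested below, so $c_0$ is an absolute constant. Our aim is to prove $\sigma(\cdot,p)\succeq0$ for the slope $p$ of every piece.

### 6.1 Comparing two computations

Consider a Boolean circuit with input $\lambda\in V$, gates of fan-in at most two, and wires $w_1,\dots,w_N$. We may assume that $N$ is large, and we put $\eta=N^{-4}$. The wires, their complements and all nonnegative rational outputs are generators.

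A *block* consists of some *entry* wires and of gates computed from these alone. We distinguish at most $N$ blocks. Given reference values for the entries of a block, let $w_j^\circ$ be the resulting values of its wires. Put $d_j=|w_j-w^\circ_j|$, and let $\delta$ be the sum of $d_j$ over the entries.

**Lemma 13** One can add $N^{O(1)}$ generators, independent of the reference values, with the following effect. For each block and all reference values there is a function $H$, determined by the entries and their reference values, such that

$$0\preceq H\preceq1,\qquad H\delta\preceq\eta\delta,\qquad\delta/(2N)\preceq1-H\preceq\delta.\tag{11}$$

Moreover, $d_j\preceq4\delta$ for every wire of the block.

**Proof:** Order the block with the entries first and the gates in order of computation. Let $U$ be an initial segment. Over the field $\mathbb F_{37}$, put $Y_0(j)=w_j-w^\circ_j$ for $j\in U$, and $Y_0(j)=0$ for all other integers $j\ge0$.

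Choose $n=O(\log N)$ with $(3/4)^nN\le\eta$. For a uniformly random seed $(a_1,\dots,a_n)\in\mathbb F_{37}^n$ define

$$Y_i(2j)=\sum_{l=0}^3a_i^{\,l}\,Y_{i-1}(4j+l),\qquad Y_i(2j+1)=Y_{i-1}(j).$$

Let $H_U$ be the probability that $Y_i(0)=0$ for all $i\le n$.

A *path* is a sequence $j_0,\dots,j_n$ with $j_0\le N$ and $j_i\in\{2\lfloor j_{i-1}/4\rfloor,\,2j_{i-1}+1\}$. For given $U$, seed and path, the *view* consists of the symbols $Y_i(0)$ and $Y_i(4\lfloor j_i/4\rfloor+l)$, for $i\le n$ and $0\le l\le3$. Add as generators the indicators of all values of all views. There are $N^{O(1)}$ of them. By linearity, changing the reference values only permutes them.

Every nonnegative function of boundedly many views and wires is now $\succeq0$. In particular, $0\preceq H_U\preceq1$. We claim that

$$H_Ud_j\preceq\eta d_j\qquad(j\in U).\tag{12}$$

When $d_j=1$, start a token at $j_0=j$. From $j_{i-1}>0$ it moves to $2\lfloor j_{i-1}/4\rfloor$ if $Y_i$ is nonzero there, and to $2j_{i-1}+1$ otherwise. Once at 0 it stays there. Up to and including its arrival at 0, the token is on a nonzero symbol. A nonzero cubic has at most three roots, so

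$$\mathbb E_{a_i}\,j_i\le\Bigl(\frac12+\frac9{37}\Bigr)j_{i-1}\le\frac34j_{i-1}.$$

Split $d_j\bigl(\frac34j_{i-1}-\mathbb E_{a_i}j_i\bigr)$ according to the path taken up to time $i-1$. Each term is a nonnegative function of one view. Hence $\mathbb E\,d_jj_i\preceq\frac34\mathbb E\,d_jj_{i-1}$. If all $Y_i(0)$ vanish then $j_n\ge1$, so the same splitting gives $H_Ud_j\preceq\mathbb E\,d_jj_n$. This proves (12).

From (12) we obtain $d_j\preceq2(1-H_U)$ for $j\in U$. Let $U'=U\cup\{j\}$ be the next initial segment. Comparing the two events for each seed gives

$$H_U-H_{U'}\preceq H_Ud_j.\tag{13}$$

Take $H=H_U$ with $U$ the set of entries. Summing (12) and (13) over the entries, and using $H_\emptyset=1$, gives (11).

If the next wire $j$ is a gate with inputs $l,l'$, then $d_j\preceq d_l+d_{l'}$. By (12), $H_Ud_j\preceq4\eta(1-H_U)$. So (13) gives

$$1-H_{U'}\preceq(1+4\eta)(1-H_U).$$

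Since $(1+4\eta)^N\le2$, every wire satisfies $d_j\preceq4(1-H)\preceq4\delta$. $\square$

The lemma extends to a rational number $z\in[-1,1]$ computed by a block. Write $z=z_1/z_2$, where $z_2\in[1,2)$ and $z_1+2$ are binary fractions whose digits are wires. Let the circuit output $1\pm z$. The identity

$$z_2^\circ(z-z^\circ)=(z_1-z_1^\circ)-z(z_2-z_2^\circ)$$

then gives

$$\pm(z-z^\circ)\preceq20\delta.\tag{14}$$

### 6.2 Passing from one level to the next

Put $\tau_i=2^L(14K)^{-i}$ and $\Pi_i=\Pi(\tau_i)$, for $i=0,\dots,i^*$. Here $i^*=O(L)$ is chosen so that $140K\tau_{i^*}<4^{-L}$. For points in the windows of a frame put

$$\xi=(1,u,F(u)),\qquad\gamma=(F^*(v),-v,1).$$

Then $|\xi|\le7$ and $|\gamma|\le4$. The frame determines a matrix $T$ with

$$\xi=T\,(1,\lambda,f(\lambda))^T,\qquad\theta\gamma^TT=(f^*(p),-p,1).\tag{15}$$

For $i<i^*$ we define an extended protocol. Primes refer to level $i+1$.

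1. Run $\Pi_i$ and $\Pi_{i+1}$.
2. If $\Pi_{i+1}$ did not fail, each player's final windows form a $\tau$-box, because $14\theta'\le\tau$. Use these boxes to verify $\Pi_i$ by Lemma 12.
3. If $\Pi_i$ did not fail, exchange roundings $\bar\xi,\bar\gamma$ of $\xi,\gamma$, with error at most a small absolute constant $\zeta$. Call the result *high* if $\theta\bar\gamma\cdot\bar\xi>\frac34\tau'$, and *low* otherwise.
4. If the result is low, each player forms a box in their own frame. It is given by $|u-\bar u|\le\zeta$, $F(u)\le\bar F+\zeta$ and by $|v-\bar v|\le\zeta$, $F^*(v)\le\bar F^*+\zeta$. By (1) it is a $\tau'$-box. Use these boxes to verify $\Pi_{i+1}$.

We now choose the circuit of Section 6.1. For every possible transcript it computes the indicator $Z$ that the primal messages agree with $\lambda$. It also computes the primal frames, in a canonical encoding, and the vectors $\xi$, with $\xi=0$ where undefined. The wires for $\Pi_i$ depend only on the transcript of $\Pi_i$. The circuit outputs $7\pm\xi_j$ and $Z(\zeta\pm(\xi_j-\bar\xi_j))$. Its blocks have the frames as entries, and compute:

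- the functions $D$ of Lemma 12;
- from two consecutive frames, the orthogonal projector $P$ onto the column space of $\binom{T}{T'}$;
- from a frame at level $i^*$, the orthogonal projector onto the span of
$$\{Tz:z\in\mathbb Z^5,\ 1\le z_0\le2^L,\ |Tz|\le7z_0\},\tag{16}$$
where $z_0$ is the first coordinate of $z$.

The last span is found by repeatedly looking for a point outside the current span. This is efficient because integer programming in fixed dimension is polynomial (Lenstra [17]). Altogether $N=S^{O(1)}2^{O(\log^3L)}$.

Fix the slope $p$ of a piece, and a transcript of $\Pi_i$ that is consistent with $p$. If it has no failure, take the dual player's frame as the reference value for the primal frame. This defines $\delta$ and $H$. Put $G=\theta\gamma\cdot\xi$, where $\gamma$ is now a constant vector. If there is a failure, put $H=G=0$ and $\delta=1$. In both cases (11) holds and $\pm G\preceq O(\tau)$. Define

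$$\Psi=HG+(1-H)\tau/4.$$

Let $\Psi_i(\lambda)$ be the value of $\Psi$ for the actual transcript on $(\lambda,p)$. At level 0 the frames always coincide, so $\Psi_0=\sigma(\cdot,p)$.

**Lemma 14** One has $\Psi_i\succeq\Psi_{i+1}$ for $i<i^*$, and $\Psi_{i^*}\succeq0$.

**Proof:** The indicators $Z$ of the extended transcripts consistent with $p$ sum to 1. So it suffices to treat one transcript. We multiply all inequalities by its $Z$ and omit this factor. Identities valid on the support of $Z$ may then be used. We need three facts.

*(i) $\delta\preceq4N\delta'$.* This is trivial if $\Pi_{i+1}$ failed. Otherwise apply Lemma 13 to the block of step 2. Under conclusion 1 of Lemma 12, one of its wires has $d_j=1$, so $1\preceq4\delta'$, while $\delta\preceq N$. Under conclusion 2, $\delta$ is the sum of $d_j$ over its outputs.

*(ii) $G\succeq\tau'/2$ or $\delta'\preceq4N\delta$.* A high result gives the first inequality, if $\zeta$ is small. A low result gives the second, as in (i). The second is trivial if $\Pi_i$ failed.

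*(iii) $\pm(G-G')\preceq O(\tau)(\delta+\delta')$.* This is trivial after a failure. Otherwise, by (15), $P$ fixes $(\xi,\xi')$, and the dual player's projector $P^\circ$ annihilates $(\theta\gamma,-\theta'\gamma')$. Hence

$$G-G'=(\theta\gamma,-\theta'\gamma')^T(P-P^\circ)(\xi,\xi'),$$

and (14) applies to the entries of $P$.

Now write

$$\Psi-\Psi'=H'(\Psi-G')+(1-H')(\Psi-\tau'/4).$$

By (11), (i) and (iii),

$$\Psi-G'=(G-G')+(1-H)(\tau/4-G)\succeq-O(N\tau)\delta'.$$

So the first term is $\succeq-O(N\eta\tau)\delta'$.

If $G\succeq\tau'/2$, then $\Psi-\tau'/4\succeq\tau'/4$. Otherwise we use $\Psi-\tau'/4\succeq\tau'/4-O(\tau)H$. In that case (11), (ii) and (i) give

$$(1-H')H\preceq\delta'H\preceq4N\delta H\preceq4N\eta\delta\preceq16N^2\eta\delta'.$$

In both cases,

$$\Psi-\Psi'\succeq\Bigl(\frac{\tau'}{8N}-O(N^2\eta\tau)\Bigr)\delta'\succeq0,$$

because $\tau/\tau'$ is constant and $\eta=N^{-4}$.

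It remains to treat level $i^*$, where a failure is trivial. Otherwise $\xi$ lies in the span of (16) for the primal frame, since $f$ has precision $L$. For $z$ as in (16) for the dual frame, (15) gives

$$|(f^*(p),-p,1)\cdot z|\le140\,\theta\,2^L<2^{-L}.$$

This number has denominator at most $2^L$, so it is zero. Thus the dual projector annihilates $\gamma$. As in (iii), $\pm G\preceq O(\tau)\delta$. By (11),

$$\Psi\succeq\Bigl(\frac{\tau}{8N}-O(\eta\tau)\Bigr)\delta\succeq0.\qquad\square$$

### 6.3 The program

The last step is the factorization argument of Yannakakis [24].

**Proof of Theorem 1:** For $\mu\in V$, let $x(\mu)$ be the vector of all products of at most $c_0$ generators. It is nonnegative and rational, and its dimension and length are $N^{O(1)}$. Let $E$ be the affine hull of the points $(\mu,f(\mu),x(\mu))$. Consider

$$\min\{z:(\lambda,z,x)\in E,\ x\ge0\}.$$

By Lemma 14, for the slope $p$ of each piece there is a vector $s(p)\ge0$ such that

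$$z+f^*(p)-p\cdot\lambda=s(p)^Tx$$

at the points spanning $E$, and hence on $E$. So every feasible solution has $z\ge f(\lambda)$. Writing $\lambda$ as a convex combination of the vertices of a linearity region gives a feasible solution with $z=f(\lambda)$.

An affine basis chosen among the spanning points gives equations for $E$ of size $N^{O(1)}$. Splitting $z$ into two nonnegative variables yields the form $(P_\lambda)$. $\square$

## 7 Summary and Conclusions

A small parametric linear program has a value function whose local behaviour is easy to compute. We have shown that for rational convex piecewise linear functions of at most three parameters, this property also guarantees a small program, up to a factor that is quasi-polynomial in the precision. No nondegeneracy assumption is needed. With four parameters the statement fails by an exponential margin. The difference comes from Theorem 6, which limits how densely transition-points and shadow prices can be complementary to each other in three parameters.

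Theorem 1 is an existence result with very large constants, and we do not propose the construction for computation. We have not determined whether the factor $2^{O(\log^3L)}$ can be replaced by a polynomial. Exact formulations of piecewise quadratic value functions are not treated here.

## REFERENCES

[1] Ben-Tal, A., A. Nemirovski: On polyhedral approximations of the second-order cone, Mathematics of Operations Research 26(2001)193–205.

[2] Berkelaar, A.B., K. Roos and T. Terlaky: The optimal set and optimal partition approach to linear and quadratic programming. Econometric Institute, Erasmus University Rotterdam 1996.

[3] Black, A.E., C. Hertrich, S. Kober and G. Loho: Two linear programs are better than one. arXiv:2610.15909, 2026.

[4] Bogomolov, Y., S. Fiorini, A. Maksimenko and K. Pashkovich: Small extended formulations for cyclic polytopes. arXiv:1401.8138, 2014.

[5] Del Pia, A., R. Weismantel: Integer quadratic programming in the plane. Proceedings of SODA 2014.

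[6] Edelsbrunner, H., M. Sharir: A hyperplane incidence problem with applications to counting distances. In *Applied Geometry and Discrete Mathematics*, American Mathematical Society 1991.

[7] Eppstein, D., G. Kuperberg and G.M. Ziegler: Fat 4-polytopes and fatter 3-spheres. In *Discrete Geometry*, Marcel Dekker 2003.

[8] Erickson, J.: New lower bounds for halfspace emptiness. Proceedings of FOCS 1996.

[9] Feige, U., J. Kilian: Making games short. Proceedings of STOC 1997.

[10] Fiorini, S., T. Rothvoß and H.R. Tiwary: Extended formulations for polygons, Discrete and Computational Geometry 48(2012)658–668.

[11] Frank, A., É. Tardos: An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7(1987)49–65.

[12] Goldwasser, S., Y.T. Kalai and G.N. Rothblum: Delegating computation: interactive proofs for muggles, Journal of the ACM 62(2015).

[13] Grötschel, M., L. Lovász and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization.* Springer-Verlag 1988.

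[14] Hatami, H., K. Hosseini and S. Lovett: Sign rank vs discrepancy. Proceedings of CCC 2020.

[15] Hrubeš, P.: On ε-sensitive monotone computations, Computational Complexity 29(2020).

[16] Kwan, M., L. Sauermann and Y. Zhao: Extension complexity of low-dimensional polytopes. arXiv:2006.08836, 2020.

[17] Lenstra, H.W.: Integer programming with a fixed number of variables, Mathematics of Operations Research 8(1983)538–548.

[18] Macbeath, A.M.: A theorem on non-homogeneous lattices, Annals of Mathematics 56(1952)269–293.

[19] Murty, K.: Computational complexity of parametric linear programming, Mathematical Programming 19(1980)213–219.

[20] Rothvoss, T.: The matching polytope has exponential extension complexity, Journal of the ACM 64(2017).

[21] Sherali, H.D., W.P. Adams: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM Journal on Discrete Mathematics 3(1990)411–430.

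[22] Shitov, Y.: Sublinear extensions of polygons. arXiv:1412.0728, 2014.

[23] Virtual extended formulations from efficient optimization. arXiv:2612.21167, 2026.

[24] Yannakakis, M.: Expressing combinatorial optimization problems by linear programs, Journal of Computer and System Sciences 43(1991)441–466.
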